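# A Direct Proof of the Learning Guarantee for Deep Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a direct proof of the generalization bound of DeSalvo, Mohri, and Syed for deep cascades. It consists of one application of the contraction lemma, a deviation bound for a single family of functions, and a union bound. Convex ensembles, margins, and optimization over the simplex are not needed. With the textbook deviation bound, this proves the version of the theorem with expected Rademacher complexities, which is the version supported by the ensemble theorem quoted in the original proof. To obtain the theorem exactly as stated, with empirical complexities and an unchanged confidence term, we prove the required deviation bound from first principles. The resulting guarantee is slightly stronger than the original.

**Keywords:** decision trees, learning theory, Rademacher complexity.

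## 1 Introduction

A deep cascade is a decision tree whose node questions and leaf classifiers may come from rich function families. DeSalvo, Mohri, and Syed [7, Theorem 1] showed that each leaf contributes to the generalization gap roughly the smaller of two quantities: four times the empirical Rademacher complexity of its family, and the fraction of the sample that it classifies correctly.

Their proof assigns weights to the leaves, treats the weighted cascade as a convex ensemble, applies the margin bound of Cortes, Mohri, and Syed [5], and optimizes the weights over the simplex. The margin bound itself rests on the method of Schapire et al. [14]. The ensemble is approximated by a random average of $n$ base functions, a bound is proved uniformly over such averages, two approximation errors are controlled, and $n$ is tuned. Yet the leaves of a tree never vote, since exactly one is active at each point. Is the passage through ensembles necessary?

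We show that it is not. For any set $\mathcal J$ of leaves, the accuracy of the cascade is at least the probability of reaching $\mathcal J$ and being classified correctly there. The Rademacher complexity of these events involves only the leaves in $\mathcal J$. A union bound makes the estimate uniform in $\mathcal J$, and the theorem is the case of the best $\mathcal J$.

One point requires care. The theorem of [5] is stated for *expected* Rademacher complexities (see also its restatement in [4, Theorem 1]). Inequality (4) of [7] quotes it with *empirical* complexities and the confidence term $\sqrt{\log(4/\delta)/(2m)}$, without deriving this change. The usual conversions do not supply it, because they multiply the confidence term by a constant [11, Theorem 3.3] or add a term of order $\log(1/\delta)/m$ [3]. Refinements are given in [13]. We prove in Lemma 1 that the confidence term can be kept intact. The lemma is needed only for this point. Everything that [7] obtains from [5] as published follows from Section 3.1 and the textbook bound.

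The closest earlier work is [7], together with the multi-class analysis of DeSalvo and Mohri [6]. Sample-dependent bounds for trees with constant leaves were given by Mansour and McAllester [9]. Our weighted union bound is the usual one of structural risk minimization, and identity (5) below appears, in the other direction, in the proof of [7].

We have not found Lemma 1 in the literature, but its ingredients are known. Conditioning on the bad event and coupling one coordinate at a time is Marton's method [10]. Conditioning on a random subset of coordinates appears in Montanari [12], and comparing two parts of a sample underlies the maximum discrepancy of Bartlett, Boucheron, and Lugosi [2]. Augeri [1] combines transportation with Rademacher averages in a different setting. Lemma 2 modifies Kemperman's proof of Pinsker's inequality [8].

Section 2 fixes the notation. Section 3.1 proves the theorem from the deviation bound, and Section 3.2 proves that bound.

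## 2 Preliminaries

Let $S=((x_1,y_1),\dots,(x_m,y_m))$ be an i.i.d. sample from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. We are given $p$ hypothesis sets of functions from $\mathcal X$ to $\{-1,+1\}$ and, for each leaf $k$, a family $\mathcal S_k$ of functions from $\mathcal X$ to $\{0,1\}$. A cascade with $l$ leaves is specified by a triplet $(\mathbf H,\mathsf s,\mathbf h)$:

- $\mathbf H=(H_1,\dots,H_l)$ assigns one of the $p$ hypothesis sets to each leaf;
- the selectors $\mathsf s(\cdot,k)\in\mathcal S_k$ send each point to exactly one leaf;
- $\mathbf h=(h_1,\dots,h_l)$ lists the leaf classifiers $h_k\in H_k$.

The cascade computes $f(x)=\sum_{k=1}^l\mathsf s(x,k)h_k(x)$, and $\mathcal T_l$ is the set of these functions. We write $R(f)$ and $\widehat R_S(f)$ for the true and empirical classification errors. If $m_k^+$ sample points reach leaf $k$ and are classified correctly, then

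$$\widehat R_S(f)+\sum_{k=1}^l\frac{m_k^+}{m}=1. \tag{1}$$

For a family $G$ and a sample $S=(z_1,\dots,z_m)$, let

$$\widehat{\mathfrak R}_S(G)=\frac1m\,\mathbb E_\sigma\sup_{g\in G}\sum_{i=1}^m\sigma_ig(z_i),\qquad \mathfrak R_m(G)=\mathbb E_S\,\widehat{\mathfrak R}_S(G),$$

where the $\sigma_i$ are independent uniform signs. Following [7], we set

$$\mathcal H_k=\{sh: s\in\mathcal S_k,\ h\in H_k\},\qquad r_k=\widehat{\mathfrak R}_S(\mathcal H_k),\qquad \mathcal K=\Big\{k:\frac{m_k^+}{m}>4r_k\Big\}.$$

The only result quoted in the proof is Talagrand's contraction lemma [15, Lemma 26.9]: if $A\subset\mathbb R^m$ is bounded and $\theta_1,\dots,\theta_m\colon\mathbb R\to\mathbb R$ are 1-Lipschitz, then

$$\mathbb E_\sigma\sup_{a\in A}\sum_i\sigma_i\theta_i(a_i)\le\mathbb E_\sigma\sup_{a\in A}\sum_i\sigma_ia_i.$$

As is customary, suprema and selections are assumed measurable. This is automatic for countable families.

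## 3 Data-dependent Learning Guarantees

Let $P$ be a distribution, let $U$ be a family of functions with values in $[0,1]$, and write $Pu=\int u\,dP$. Lemma 1 in Section 3.2 states that, with probability at least $1-\delta$ over $S=(z_1,\dots,z_m)\sim P^m$,

$$\forall u\in U,\qquad \frac1m\sum_{i=1}^mu(z_i)-Pu\le4\,\widehat{\mathfrak R}_S(U)+\sqrt{\frac{\log\frac1\delta}{2m}}. \tag{2}$$

### 3.1 Guarantee for deep cascades

We will prove the following stronger form of the theorem. With probability at least $1-\delta$, for all $l\ge1$, all $f\in\mathcal T_l$, and all $\mathcal J\subseteq[1,l]$,

$$R(f)\le\widehat R_S(f)+\sum_{k\in\mathcal J}4r_k+\sum_{k\notin\mathcal J}\frac{m_k^+}{m}+\sqrt{\frac{2|\mathcal J|\log pl}{m}}+\sqrt{\frac{\log\frac2\delta}{2m}}. \tag{3}$$

Thus each leaf either pays for its complexity or gives up the credit for its correct predictions.

**Theorem 1 ([7]).** *Let $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over a sample $S$ of size $m\ge1$, every $l\ge1$ and every $f\in\mathcal T_l$ defined by $(\mathbf H,\mathsf s,\mathbf h)$ satisfy*

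$$R(f)\le\widehat R_S(f)+\sum_{k=1}^l\min\Big(4r_k,\frac{m_k^+}{m}\Big)+\min_{\substack{\mathcal L\subseteq\mathcal K\\|\mathcal L|\ge|\mathcal K|-\frac1\rho}}\sum_{k\in\mathcal L}\Big[\frac{m_k^+}{m}-4r_k\Big]+C(m,p,\rho)+\sqrt{\frac{\log\frac4\delta}{2m}},$$

*where $C(m,p,\rho)=\frac2\rho\sqrt{\frac{\log pl}{m}}+\sqrt{\frac{\log pl}{\rho^2m}\log\big[\frac{\rho^2m}{\log pl}\big]}$.*

We do not use the second summand of $C$, so it may be read as zero wherever it is undefined.

*Proof.* Call $c=(l,\mathcal J,(H_k)_{k\in\mathcal J})$ a *type*, where $\emptyset\ne\mathcal J\subseteq[1,l]$. Let $U_c$ be the family of functions

$$u(x,y)=\sum_{k\in\mathcal J}\big(y\,\mathsf s(x,k)h_k(x)\big)_+$$

arising from cascades with $l$ leaves that use the sets $H_k$ at the leaves $k\in\mathcal J$. Such a function is the indicator that $(x,y)$ reaches $\mathcal J$ and is classified correctly. Its expectation is therefore at most $1-R(f)$, and its empirical mean is $\sum_{k\in\mathcal J}m_k^+/m$.

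Subadditivity of the supremum and contraction with $\theta_i(a)=(y_ia)_+$ give $\widehat{\mathfrak R}_S(U_c)\le\sum_{k\in\mathcal J}r_k$. Hence, by (2), with probability at least $1-\delta_c$ all these cascades satisfy

$$R(f)\le1-\sum_{k\in\mathcal J}\frac{m_k^+}{m}+\sum_{k\in\mathcal J}4r_k+\sqrt{\frac{\log(1/\delta_c)}{2m}}. \tag{4}$$

Take $\delta_c=\frac\delta2(pl)^{-|\mathcal J|-3}$. For each $l$ and each $j\in[1,l]$, at most $(pl)^j$ types have $|\mathcal J|=j$, so $\sum_c\delta_c\le\frac\delta2\sum_{l\ge1}l^{-2}<\delta$. Thus (4) holds for all types at once with probability at least $1-\delta$. Since $\log(1/\delta_c)\le4|\mathcal J|\log pl+\log\frac2\delta$, (1) and (4) give (3). For $\mathcal J=\emptyset$, (3) is trivial by (1).

Finally, let $\mathcal L$ attain the minimum in the theorem and put $\mathcal J=\mathcal K\setminus\mathcal L$. Comparing the two sides leaf by leaf gives

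$$\sum_{k\in\mathcal J}4r_k+\sum_{k\notin\mathcal J}\frac{m_k^+}{m}=\sum_{k=1}^l\min\Big(4r_k,\frac{m_k^+}{m}\Big)+\sum_{k\in\mathcal L}\Big[\frac{m_k^+}{m}-4r_k\Big]. \tag{5}$$

Since $\sqrt{2|\mathcal J|}\le2|\mathcal J|\le2/\rho$, the theorem follows from (3). □

The event (3) does not involve $\rho$, so the theorem holds for all $\rho$ simultaneously at no cost. Choosing $\mathcal J=\mathcal K$ gives

$$R(f)\le\widehat R_S(f)+\sum_{k=1}^l\min\Big(4r_k,\frac{m_k^+}{m}\Big)+\sqrt{\frac{2|\mathcal K|\log pl}{m}}+\sqrt{\frac{\log\frac2\delta}{2m}}.$$

This improves the factor $l$ in the simplified bound (2) of [7] to $\sqrt l$.

The textbook Rademacher bound [11, Theorem 3.3], applied to $\{1-u:u\in U\}$, is our inequality (2) with $2\mathfrak R_m(U)$ in place of $4\widehat{\mathfrak R}_S(U)$. Using it in the proof above gives (3) with $2\mathfrak R_m(\mathcal H_k)$ in place of $4r_k$. For expected complexities, the proof is therefore already complete, with a better constant.

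### 3.2 Deviation bound for a single family

**Lemma 1.** *For any family $U$ of functions with values in $[0,1]$ and any $\delta\in(0,1)$, inequality (2) holds with probability at least $1-\delta$.*

The proof uses one scalar inequality. Let $\gamma=e^{-2}$ and, for $q\ge0$, define

$$\varphi(q)=q\log q-q+1,\qquad\psi(q)=|q-1|+(\gamma-q)_+.$$

**Lemma 2.** *For all $q\ge0$, $\ \psi(q)^2\le\frac{2q+4}{3}\varphi(q)$.*

*Proof.* The function $(2q+4)\varphi(q)-3(q-1)^2$ and its derivative vanish at $q=1$, and its second derivative is $4(\log q+1/q-1)\ge0$. This settles the case $q\ge\gamma$.

On $[0,\gamma]$, we must show that $\varphi$ dominates the convex function $b(q)=3(1+\gamma-2q)^2/(2q+4)$. We have $b(0)<0.967$, $b(0.07)<0.72$, and $b(\gamma)<0.53$. The function $\varphi$ lies above its tangents $L_a(q)=1-e^{-a}-aq$, and

$$L_{3.5}(0)>0.969,\qquad L_{3.5}(0.07)>0.72,\qquad L_2(0.07)>0.72,\qquad L_2(\gamma)>0.59.$$

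By convexity, $b\le L_{3.5}$ on $[0,0.07]$ and $b\le L_2$ on $[0.07,\gamma]$. □

*Proof of Lemma 1.* For a finite sequence $z$ of any length, let $W(z)=\mathbb E_\sigma\sup_{u\in U}\sum_i\sigma_iu(z_i)$. Adding a point to $z$ cannot decrease $W$, by Jensen's inequality in the new sign. It increases $W$ by at most $\frac12$, because $\sigma u\le1_{\sigma=+1}$.

Fix $t>0$. Let $B$ be the set of samples $z$ of size $m$ for which some $u\in U$ satisfies $\sum_i(u(z_i)-Pu)>4W(z)+mt$. We may assume $P^m(B)=e^{-\kappa}>0$, and we must show $\kappa\ge2mt^2$.

Draw $Z$ from $P^m$ conditioned on $B$, and let $u^*\in U$, chosen as a function of $Z$, witness that $Z\in B$. Set

$$D=\mathbb E\sum_i\big(u^*(Z_i)-Pu^*\big),\qquad w=\mathbb E\,W(Z).$$

Then $D\ge4w+mt$, so it suffices to prove

$$D\le4w+\sqrt{m\kappa/2}. \tag{6}$$

Give the points i.i.d. arrival times $\tau_i$, uniform on $[0,1]$ and independent of $Z$. Let $q_i$ be the conditional density of $Z_i$ with respect to $P$, given $\tau$ and the points that arrive before it. Since $\prod_iq_i(Z_i)=e^\kappa$ almost surely,

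$$\sum_i\mathbb E\int\varphi(q_i)\,dP=\sum_i\mathbb E\log q_i(Z_i)=\kappa. \tag{7}$$

Write $d_i=\int(q_i-1)_+\,dP=\frac12\int|q_i-1|\,dP$. We treat separately the arrivals after and before time $\varepsilon=\gamma/2$.

*Late arrivals.* For $A\subseteq[1,m]$, define $u_A(\cdot)=\mathbb E[u^*(\cdot)\mid (Z_j)_{j\in A}]$, which is an average of members of $U$. Let $A(s)=\{j:\tau_j<s\}$. Set $\sigma_i=+1$ if $\tau_i<\frac12$ and $\sigma_i=-1$ otherwise. These signs are uniform and independent of $Z$, so for $0<s\le\frac12$,

$$w\ge\sum_i\mathbb E\big[\sigma_iu_{A(s)}(Z_i)\big]=s\sum_i\mathbb E\big[u^*(Z_i)-u_{A(s)\setminus\{i\}}(Z_i)\big]. \tag{8}$$

To check the equality, integrate over $\tau_i$. If $\tau_i<s$, then $\sigma_i=+1$ and $i\in A(s)$, so the $i$th term has conditional mean $\mathbb E\,u^*(Z_i)$. Otherwise $i\notin A(s)$, and $\mathbb E[\sigma_i1_{\tau_i\ge s}]=-s$.

Now let $s\in(0,1]$, $s'=\min(s,\frac12)$, and $g_i=u_{A(s')\setminus\{i\}}$. The pair $(g_i,Z)$ is independent of $\tau_i$, and $\mathbb E\,Pg_i=\mathbb E\,Pu^*$. Given $\tau_i=s$, the function $g_i$ is determined by $\tau$ and the points that arrive before $Z_i$. Since $0\le g_i\le1$,

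$$\mathbb E\big[g_i(Z_i)-Pu^*\big]=\mathbb E\Big[\int g_i\,(q_i-1)\,dP\;\Big|\;\tau_i=s\Big]\le\mathbb E[d_i\mid\tau_i=s].$$

Together with (8) at $s'$, this gives $D\le w/s'+\sum_i\mathbb E[d_i\mid\tau_i=s]$. We integrate over $s\in[\varepsilon,1]$ and use $\int_\varepsilon^1ds/s'=\log\frac1\gamma+1=3$ to obtain

$$(1-\varepsilon)D\le3w+\sum_i\mathbb E[d_i1_{\tau_i>\varepsilon}]. \tag{9}$$

*Early arrivals.* Take $Z_i',Z_i''\sim P$ and $v_i$ uniform on $[0,1]$, all independent of each other and of $\tau$. Generate $Z$ in order of arrival, as follows. If $v_i\le q_i(Z_i')$, *accept* and set $Z_i=Z_i'$. Otherwise, which has conditional probability $d_i$, draw $Z_i$ afresh with density $(q_i-1)_+/d_i$. The resulting density is $\min(q_i,1)+(q_i-1)_+=q_i$, so $(Z,\tau)$ has the same law as before.

Since $\tau$, $Z$, and $Z''$ are independent,

$$\varepsilon D=\mathbb E\Big[\sum_{\tau_i\le\varepsilon}u^*(Z_i)-\sum_{\tau_i>1-\varepsilon}u^*(Z_i'')\Big]\le\mathbb E\sup_{u\in U}\Big[\sum_{\tau_i\le\varepsilon}u(Z_i')-\sum_{\tau_i>1-\varepsilon}u(Z_i'')\Big]+\sum_i\mathbb E[d_i1_{\tau_i\le\varepsilon}].$$

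Inside the supremum, each index appears independently with probability $2\varepsilon=\gamma$, carrying a uniform sign and an independent point drawn from $P$. The expected supremum therefore equals $\mathbb E\,W\big((Z_i')_{i:\,v_i\le\gamma}\big)$.

The accepted points of this last sequence form a subsequence of $Z$. Each remaining point satisfies $q_i(Z_i')<v_i\le\gamma$ and adds at most $\frac12$ to $W$. Hence

$$\varepsilon D\le w+\frac12\sum_i\mathbb E\int(\gamma-q_i)_+\,dP+\sum_i\mathbb E[d_i1_{\tau_i\le\varepsilon}]. \tag{10}$$

We add (9) and (10), and then apply Lemma 2, the Cauchy–Schwarz inequality, and (7):

$$D-4w\le\frac12\sum_i\mathbb E\int\psi(q_i)\,dP\le\frac12\Big(\sum_i\mathbb E\int\frac{2q_i+4}{3}\,dP\Big)^{1/2}\kappa^{1/2}=\frac12\sqrt{2m\kappa}.$$

This is (6). □

## 4 Conclusion

The guarantee for deep cascades is a uniform convergence statement about one kind of event: reaching a chosen set of leaves and being classified correctly there. Proving it in this form removes the theory of ensembles from the argument, makes the bound uniform in $\rho$, and improves its dependence on the number of leaves. The use of empirical complexities with an unchanged confidence term is a separate question, which Lemma 1 settles for every family of functions with values in $[0,1]$.
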